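\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\hae}{h_{\mathrm{ae}}}
\newcommand{\Nae}{N_{\mathrm{ae}}}

\title{\LARGE\bf Trading Data for Waiting Time: Sharp Sample Complexity of Chain Policies in Hamiltonian Systems}
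\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain policy stores finitely many control snippets, each certified on a small ball, and lets a Hamiltonian system coast until it enters one of the balls. It thus pays for having few data by waiting. We ask how much data waiting can replace when the target must be reached from every initial state. For state dimension $n\ge4$, inputs of size $\delta\to0$ and waits of at most $T$, the least number of snippets has exact order $\delta^{-(n-1)}/\min\{T,T_*\}$, where $T_*=\log(1/\delta)$ for Anosov energy layers and $T_*=\delta^{-(1-2/n)}$ for nondegenerate integrable systems. Waiting beyond $T_*$, even forever, gains only a constant factor. For a $C^\infty$-generic Hamiltonian with an elliptic closed orbit, and in particular for a generic strongly convex one with a target near its minimum, the number is $\delta^{-(n-1)+o(1)}$ with unlimited waiting. Along a sequence $\delta\to0$, this remains true when a null set of initial states may be given up. Generically, therefore, recurrence saves exactly one dimension.
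\end{abstract}

\section{Introduction}

A controller that is certified by Lipschitz estimates can be trusted only near the states where it has data. If each datum is valid within distance $r$, covering an $n$-dimensional region takes about $r^{-n}$ of them. Counts of this type appear in data-driven stabilization~\cite{SM}. They were recently shown to be unavoidable for estimating reachable sets of Lipschitz systems~\cite{LTSM}, where physical structure is suggested as a possible remedy.

Ouyang, Liu and Mallada~\cite{OLM} propose such a remedy for Hamiltonian systems. Their chain policy acts only inside a few certified balls, and relies on the free motion to bring the state back to them. For strongly convex Hamiltonians with ergodic energy layers, they obtain reachability from almost every state, with a bound on the number of balls in which $n$ does not appear. They also bound the reach time from every state, assuming that all free orbits return to the balls within a fixed time. They do not examine how many balls this last assumption requires.

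This leads to our question: \emph{how much data can be replaced by waiting?} We answer it for inputs of small size $\delta$, where certified radii are of order $\delta$. Table~\ref{tab} lists the results. In the two classical regimes, allowing waits of length $T$ divides the amount of data by $T$, but only up to a saturation time. Chaotic systems saturate much earlier than integrable ones. For generic systems with an elliptic closed orbit, the total gain is smaller than any power of $1/\delta$. It has long been known that ergodicity fails generically~\cite{MM}; our last result measures the cost of this failure.

\begin{table}[t]
\centering
\caption{Least number of snippets for success from every state}
\label{tab}
\begin{tabular}{lcc}
\toprule
Free dynamics & Unlimited waiting & Gain from waiting\\
\midrule
Anosov & $\delta^{-(n-1)}/\log(1/\delta)$ & $\log(1/\delta)$\\
Nondeg.\ integrable & $\delta^{-(n-2+2/n)}$ & $\delta^{-(1-2/n)}$\\
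Generic elliptic & $\delta^{-(n-1)+o(1)}$ & $\delta^{-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The underlying problem is to meet all orbits of a flow with few balls. Its closest predecessor is symbolic: about $q^k/k$ words of length $k$ are necessary and sufficient to meet every infinite $q$-ary sequence~\cite{Myk}. Hare and Sidorov~\cite{HS} construct traps of arbitrarily small measure for subshifts and certain toral automorphisms. We are not aware of earlier sharp counts for smooth flows. Our upper bounds adapt the random minimizer rule of string algorithms~\cite{SWA,ZKM}. Our generic lower bounds use periodic spots and H\'enon-like rescalings, which are ideas from the theory of universal maps~\cite{Tur,GT}. Conservative horseshoes of almost full dimension are known on surfaces~\cite{Gor}; see also~\cite[\S1.5]{NP}. We construct directly the version needed here, in every dimension.

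Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:main} states and proves the bounds. Section~\ref{sec:ex} applies them to three mechanical systems. Section~\ref{sec:end} describes what remains open.

\vspace{1ex}
\noindent\emph{Notation:} The distance is $\dd$, and $\cB_r(x)$ is a closed $r$-ball. We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the system, but not on $\delta$, $r$ or $T$. The numbers $\delta$ and $r$ are always sufficiently small. We put $\T=\R/\Z$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Hamiltonian System}

Let $\X$ be a smooth compact domain in a symplectic manifold of dimension $n=2m+2\ge4$, equipped with a Riemannian metric. Consider
\begin{equation}\label{eq:sys}
\dot x=J(x)\nabla H(x)+G(x)u,\qquad \|u\|\le\delta\le1,
\end{equation}
where $H$ and $G$ are smooth and $J\nabla H$ is the Hamiltonian vector field. Admissible trajectories $\phi(t,x,u)$ stay in $\X$. The free flow $\phi_t=\phi(t,\cdot,0)$ preserves the layers $\Sigma_E=\{H=E\}$ and the Liouville volume $\vol$.

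Fix $L_H,L>0$ such that $H$ is $L_H$-Lipschitz and $\phi(t,\cdot,u)$ is $e^{Lt}$-Lipschitz. Put $\zeta=G^\top\nabla H$ and fix $C_G>0$ with $\|\zeta\|\le C_G$. Along~\eqref{eq:sys} we have $\dot H=\zeta^\top u$.

The target is an energy band $\{a_0\le H\le a\}$ with $a_0<a$. The signed energy distance to it is $\Delta H=\max\{H-a,\,a_0-H\}$. The initial set is $S_0=\{a<H\le b\}$, where $b>a$. Lower bounds for reaching the band also apply to every target inside it.

\begin{assumption}[Regular Shell]\label{as:shell}
The set $S=\{a\le H\le b\}$ is nonempty, lies in the interior of $\X$, and contains no critical point of $H$.
\end{assumption}

\begin{assumption}[Actuation]\label{as:act}
The function $\zeta$ does not vanish identically on any free forward orbit in $S$.
\end{assumption}

Assumption~\ref{as:shell} is in force throughout, and $S'$ denotes a slightly wider shell that still satisfies it. Assumption~\ref{as:act} is the condition of Jurdjevic and Quinn~\cite{JQ}. It is needed only for upper bounds.

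\subsection{Chain Policies}

The following certificate is that of~\cite[Theorem 2]{OLM}.

\begin{definition}[Certified Assignment Set]
A finite set $\K=\{(x_i,r_i,u_i)\}$, with admissible snippets $u_i$ of durations $\tau_i>0$, is \emph{certified} if, for some $v_0>0$ and all $i$,
\begin{multline}\label{eq:cert}
\Delta H(x_i)-\Delta H(\phi(\tau_i,x_i,u_i))\\
\ge v_0\tau_i+L_Hr_i(1+e^{L\tau_i}).
\end{multline}
Its support is $\Supp(\K)=\bigcup_i\cB_{r_i}(x_i)$.
\end{definition}

At a state in the support, the chain policy selects a ball containing the state and runs its snippet to completion. The selection rule will not matter. At any other state, the policy \emph{waits}: it applies $u=0$ until the state enters the support. By~\eqref{eq:cert} and the Lipschitz bounds, each execution of $u_i$ lowers $\Delta H$ by at least $v_0\tau_i$.

\subsection{Sample Complexity Problem}

\begin{problem}[Data versus Waiting]
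For $T\in[1,\infty]$, let $N(\delta,T)$ be the least size of a certified set whose policy reaches the target from every $x\in S_0$, with no wait longer than $T$. Let $\Nae(\delta)$ be the least size for reaching it from almost every $x\in S_0$, with no limit on waiting. Determine their growth as $\delta\to0$.
\end{problem}

Here $T$ plays the role of the return time $T_1$ in~\cite[Assumption 8]{OLM}.

\section{Sample Complexity in Hamiltonian Systems}\label{sec:main}

We first reduce the problem to one about the free flow and prove a general upper bound. We then treat the three rows of Table~\ref{tab} in turn.

\subsection{Reduction to Hitting Numbers}

\begin{definition}[Hitting Numbers]
Let $h(r,T)$ be the least number of $r$-balls whose union meets $\phi_{[0,T]}(x)$ for every $x\in S_0$. For $T=\infty$, the whole forward orbit is used. Let $\hae(r)$ be the least number whose union meets almost every forward orbit. The corresponding numbers for a single layer $\Sigma_E$, with $T=\infty$, are $h^E(r)$ and $\hae^E(r)$.
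\end{definition}

\begin{proposition}[Reduction]\label{pr:red}
There is $C_1>0$ such that
\[
N(\delta,T)\ge h(C_1\delta,T),\qquad \Nae(\delta)\ge\hae(C_1\delta).
\]
Under Assumption~\ref{as:act}, there is also $c_1>0$ such that $N(\delta,T)\le h(c_1\delta,T)$.
\end{proposition}

\begin{proof}
Since $|\dot H|\le C_G\delta$, condition~\eqref{eq:cert} gives
\[
r_i\le\frac{C_G\delta\tau_i}{L_He^{L\tau_i}}\le\frac{C_G}{LL_H}\,\delta=:C_1\delta .
\]
A free orbit in $S_0$ keeps its energy, so it must meet the support before the target can be reached. This proves the lower bounds.

Under Assumption~\ref{as:act}, compactness gives $\tau,\kappa>0$ with $\int_0^\tau\|\zeta(\phi_tx)\|^2dt\ge3\kappa C_G$ on $S$. From $x\in S_0$, apply
\[
u_x(t)=-\delta\,\zeta(\phi_tx)/C_G,\qquad 0<t\le\tau .
\]
The trajectory stays $O(\delta)$-close to $\phi_tx$. Hence $H$ drops by at least $3\kappa\delta-O(\delta^2)\ge2\kappa\delta$ and by at most $O(\delta)$, and $\Delta H$ drops by the same amount. Thus~\eqref{eq:cert} holds with $v_0=\kappa\delta/\tau$ and radius
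\[
2c_1\delta:=\frac{\kappa\delta}{L_H(1+e^{L\tau})}.
\]

Take an optimal family for $h(c_1\delta,T)$. Enclose each of its balls in a $2c_1\delta$-ball centered at some $x\in S_0$, and assign $u_x$ to it. Every wait in $S_0$ then ends within time $T$. Every execution either reaches the band or ends in $S_0$ with energy lower by at least $\kappa\delta$. So the target is reached after $O(1/\delta)$ executions.
\end{proof}

Lower bounds can be proved one layer at a time.

\begin{lemma}[Energy Slicing]\label{le:slice}
If $h^E(r)\ge\nu$ on a set $\cE\subset(a,b)$ of outer measure $|\cE|$, then $h(r,\infty)\ge\nu|\cE|/(2L_Hr)$. If $h^E(r)\gtrsim\psi(r)$ for each $E$ in an interval, with constants and thresholds depending on $E$, then $h(r,\infty)\gtrsim\psi(r)/r$. Both statements also hold for $\hae^E$ and $\hae$.
\end{lemma}

\begin{proof}
In a hitting family of $N$ balls, let $N_E$ be the number that meet $\Sigma_E$. Then $\int N_E\,dE\le2L_HrN$. Moreover $N_E\ge h^E(r)$. In the almost-everywhere case, Fubini's theorem gives $N_E\ge\hae^E(r)$ for almost all $E$. This proves the first claim. For the second, one of the countably many sets $\{E:h^E(r)\ge\psi(r)/j\text{ for all }r<1/j\}$ has positive outer measure.
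\end{proof}

\subsection{Trading Data for Waiting Time}

Cover $S$ by finitely many short flow boxes, and place a grid of mesh comparable to $r$ on a cross-section of each. For a small fixed $t_0>0$, the resulting set $Z$ has two properties:
\begin{itemize}
\item[(Z1)] Every orbit segment of duration $1$ in $S$ passes within $r$ of $Z$.
\item[(Z2)] The tubes $U_z=\phi_{[0,t_0]}(\cB_r(z))$, $z\in Z$, lie in $S'$, have volume $\asymp r^{n-1}$, and have bounded overlap.
\end{itemize}
We take $t_0$ so small that $\dd(\phi_tx,x)\gtrsim t$ for $x\in S'$ and $0\le t\le t_0$.

The points that enter a given $r$-ball within time $T\ge1$ have volume $\lesssim Tr^{n-1}$, because the flow preserves volume. This is the argument behind Kac's lemma. Together with (Z1) and (Z2), it gives
\begin{equation}\label{eq:basic}
r^{-(n-1)}/T\lesssim h(r,T)\lesssim r^{-(n-1)}.
\end{equation}

The lower bound is attained as long as nearby orbits stay together and few orbits almost close up. To measure the latter, define
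\[
R(T,\sigma)=\int_0^T\vol\{x\in S':\dd(\phi_tx,x)\le\sigma\}\,dt .
\]
Let $C_0/4$ be a Lipschitz constant for $\phi_t$ on $S'$, valid for $0\le t\le t_0$.

\begin{lemma}[Random Marking]\label{le:mark}
Let $T_*\ge1$ and $s\in[r,1]$. Suppose that, for $x,x'\in S'$,
\begin{equation}\label{eq:track}
\dd(x,x')\le r,\ |t|\le T_*\ \Longrightarrow\ \dd(\phi_tx,\phi_tx')\le s .
\end{equation}
Then, for all $T\in[1,\infty]$,
\[
h(r,T)\lesssim\frac{r^{-(n-1)}}{\min\{T,T_*\}}\Bigl(1+\frac{R(T_*,C_0s)}{s}\Bigr).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:basic} and monotonicity in $T$, it suffices to show that, for $1\le T\le T_*$,
\begin{equation}\label{eq:goal}
h(r,2T+2)\lesssim r^{-(n-1)}\frac{R(T,C_0s)}{sT}.
\end{equation}

\smallskip\noindent\textbf{Step 1: The marking rule.}
Let $Y$ be a maximal $s$-separated subset of $S'$, and order it uniformly at random. For $z\in Z$, put
\begin{align*}
A(z)&=\{y\in Y:\dd(y,\phi_{[-1,1]}z)\le3s\},\\
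B^\pm(z)&=\{y\in Y:\dd(y,\phi_{\pm[0,T]}z)\le s\}.
\end{align*}
Mark $z$ if, for at least one sign, the first element of $A(z)\cup B^\pm(z)$ belongs to $A(z)$.

\smallskip\noindent\textbf{Step 2: The marked balls meet every segment.}
Fix any order and any $x\in S_0$. Let $y$ be the first element of $Y$ within $2s$ of $\phi_{[0,2T+2]}x$. Choose $t\in[0,2T+2]$ with $\dd(y,\phi_tx)\le2s$.

Suppose $t\le T+1$. By (Z1), there are $t'\in[t,t+1]$ and $z\in Z$ with $\dd(\phi_{t'}x,z)\le r$. By~\eqref{eq:track}, $y\in A(z)$. Also by~\eqref{eq:track}, every element of $B^+(z)$ is within $2s$ of $\phi_{[t',t'+T]}x$, which is part of the segment. No such element precedes $y$, so $z$ is marked. If $t>T+1$, use $t'\in[t-1,t]$ and $B^-(z)$ instead.

\smallskip\noindent\textbf{Step 3: Few points are marked.}
Let $M^\pm(z)$ be the area of the set of pairs $t,t'\in\pm[0,T]$ with
\begin{equation}\label{eq:near}
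\dd(\phi_tz,\phi_{t'}z)\le2s .
\end{equation}
Partition $\pm[0,T]$ according to the point of $Y$ nearest to $\phi_tz$. There are at most $|B^\pm(z)|$ classes, and two times in one class satisfy~\eqref{eq:near}. By Cauchy--Schwarz, $T^2\le|B^\pm(z)|\,M^\pm(z)$. Since $|A(z)|\lesssim1/s$,
\[
\Pr(z\text{ is marked})\le\sum_\pm\frac{|A(z)|}{|B^\pm(z)|}\lesssim\sum_\pm\frac{M^\pm(z)}{sT^2}.
\]
If~\eqref{eq:near} holds, then~\eqref{eq:track} gives $\dd(\phi_tx,\phi_{t'}x)\le C_0s$ for all $x\in U_z$. By (Z2) and invariance of volume, the number of such $z$ for given $t,t'$ is
\[
\lesssim r^{-(n-1)}\vol\{x\in S':\dd(\phi_{|t-t'|}x,x)\le C_0s\}.
\]
Integration gives $\sum_zM^\pm(z)\lesssim r^{-(n-1)}TR(T,C_0s)$. So the expected number of marked points obeys the bound in~\eqref{eq:goal}, and some order does as well.
\end{proof}

\subsection{Anosov Energy Layers}

Anosov layers are among the ergodic examples named in~\cite{OLM}. By ergodicity, $O(1/r)$ balls placed along curves transverse to the layers meet almost every orbit. Meeting the remaining orbits is far more expensive.

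\begin{theorem}[Anosov Layers]\label{th:anosov}
Suppose that the free flow is Anosov on $\Sigma_E$ for every $E\in[a,b]$, and that Assumption~\ref{as:act} holds. Then, uniformly in $T\in[1,\infty]$,
\[
N(\delta,T)\asymp\frac{\delta^{-(n-1)}}{\min\{T,\log(1/\delta)\}}.
\]
\end{theorem}

We use standard facts on a volume-preserving Anosov flow on a compact connected manifold $\Sigma$~\cite{Bow,BR,FH}. Let
\[
D_t(p,\rho)=\{x\in\Sigma:\dd(\phi_\sigma x,\phi_\sigma p)\le\rho\ \text{for }0\le\sigma\le t\},
\]
and let $\mathrm{Jac}_t$ be the Jacobian of $\phi_t$ on the unstable bundle. Periods need not be minimal. For each small fixed $\rho>0$, there are $C,T_0,\lambda>0$ such that:
\begin{itemize}
\item[(F1)] \emph{Closing.} If $t\ge t_0$ and $\dd(\phi_tx,x)\le\sigma$ with $\sigma$ small, then $x$ is within $C\sigma$ of a closed orbit of period at most $t+1$. There are at most $Ce^{Ct}$ such orbits. These constants are uniform over compact families of Anosov flows.
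\item[(F2)] \emph{Volume lemma.} $\vol_\Sigma D_t(p,\rho)\asymp1/\mathrm{Jac}_t(p)$.
\item[(F3)] \emph{Specification.} For every $t>0$, each $x$ lies in $D_t(p,\rho)$ for some $p$ with a period in $[t,t+T_0]$.
\item[(F4)] \emph{Expansivity.} If $p,p'$ lie on different closed orbits, with periods $\ell\le\ell'\le\ell+\rho$, then $D_\ell(p,\rho)\cap D_\ell(p',\rho)=\emptyset$.
\item[(F5)] \emph{Exponential closeness.} The set $\phi_tD_{2t}(p,\rho)$ lies in $\phi_{[-1,1]}\cB_{Ce^{-\lambda t}}(\phi_tp)$.
\end{itemize}

\begin{proof}
By Proposition~\ref{pr:red}, it suffices to prove the same estimate for $h(r,T)$.

\smallskip\noindent\textbf{Step 1: Upper bound.}
The Anosov property is open, so we may assume it on all layers of $S'$. Take $s=\sqrt r$ and $T_*=\kappa\log(1/r)$. For small $\kappa$, \eqref{eq:track} holds. Times $t\le t_0$ contribute $O(s)$ to $R(T_*,C_0s)$. For later times, apply (F1) on each layer and integrate over the energy. This gives
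\[
R(T_*,C_0s)\lesssim s+T_*^2e^{CT_*}s^{n-2}\lesssim s
\]
for small $\kappa$, because $n-2\ge2$. Lemma~\ref{le:mark} gives the upper bound.

\smallskip\noindent\textbf{Step 2: Total weight of the closed orbits.}
Fix a component $\Sigma$ of a layer. Choose $t\asymp\log(1/r)$ with $Ce^{-\lambda t}\le r$. Let $\Gamma$ be the set of pairs $(\gamma,\ell)$, where $\gamma\subset\Sigma$ is a closed orbit and $\ell\in[2t,2t+T_0]$ is a period of $\gamma$. Give the pair the weight $w=1/\mathrm{Jac}_\ell(p)$, which does not depend on $p\in\gamma$.

Place $O(t)$ equally spaced points $p$ on each $\gamma$. By (F3), the sets $D_{2t}(p,2\rho)$ cover $\Sigma$. By (F2), each has volume $\lesssim w$. Hence $\sum_\Gamma w\gtrsim1/t$.

\smallskip\noindent\textbf{Step 3: Weight met by one ball.}
Fix a ball $\cB_r(z)$. For each $(\gamma,\ell)\in\Gamma$ that meets it, choose $p\in\gamma$ with $\phi_tp\in\cB_r(z)$. The set $\phi_tD_\ell(p,\rho)$ has volume $\gtrsim w$, by (F2). By (F5), it lies in $\Sigma\cap\phi_{[-1,1]}\cB_{2r}(z)$, which has volume $\lesssim r^{n-2}$ in $\Sigma$.

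Split the range of $\ell$ into $O(1)$ intervals of length $\rho$, with $\rho$ smaller than every period. Within each interval these sets are disjoint, by (F4). So one ball meets total weight $\lesssim r^{n-2}$.

Steps 2 and 3 give $h^E(r)\gtrsim r^{-(n-2)}/\log(1/r)$. Lemma~\ref{le:slice} and~\eqref{eq:basic} complete the lower bound.
\end{proof}

\subsection{Integrable Systems}

Call the shell \emph{nondegenerate integrable} if each of its points has an invariant neighborhood with action--angle coordinates, in which the energy and the direction of the frequency vector are local coordinates on the actions. This is the usual isoenergetic nondegeneracy. After relabeling the angles, $S'$ is then covered by finitely many charts $(\theta,\alpha,E)\in\T^{m+1}\times A\times\cE$, with $A\subset\R^m$ a cube, in which $\alpha$ and $E$ are conserved and
\begin{equation}\label{eq:aa}
\dot\theta=\nu(\alpha,E)\,(1,\alpha),\qquad|\nu|\asymp1 .
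\end{equation}

\begin{theorem}[Integrable Shells]\label{th:int}
Suppose that the shell is nondegenerate integrable and that Assumption~\ref{as:act} holds. Then, uniformly in $T\in[1,\infty]$,
\[
N(\delta,T)\asymp\frac{\delta^{-(n-1)}}{\min\{T,\delta^{-(1-2/n)}\}}.
\]
In particular, $N(\delta,\infty)\asymp\delta^{-(n-2+2/n)}$.
\end{theorem}

\begin{proof}
Again we estimate $h(r,T)$. Put $T_*=r^{-m/(m+1)}=r^{-(1-2/n)}$.

\smallskip\noindent\textbf{Step 1: Upper bound.}
Orbits of~\eqref{eq:aa} separate at most linearly. So~\eqref{eq:track} holds with $s=CT_*r$, and then $T_*s^m\asymp1$.

Suppose $\dd(\phi_tx,x)\le C_0s$ with $0\le t\le T_*$. Then $\nu t$ is within $O(s)$ of an integer $j$ with $|j|\lesssim T_*$, and $j\alpha$ is within $O(s)$ of $\Z^m$. For each $x$ and $j$, the first condition confines $t$ to an interval of length $O(s)$. For $j\ne0$, the second confines $\alpha$ to a set of measure $O(s^m)$. Therefore
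\[
R(T_*,C_0s)\lesssim s\,(1+T_*s^m)\lesssim s,
\]
and Lemma~\ref{le:mark} applies.

\smallskip\noindent\textbf{Step 2: Many separated resonant tori.}
Fix a chart with $\cE\subset(a,b)$, and let $A'$ be a cube in the interior of $A$. By Dirichlet's theorem, each $\alpha\in A'$ admits $p\in\Z^m$ and an integer $1\le q\le T_*$ with
\[
|\alpha-p/q|_\infty\le q^{-1}T_*^{-1/m}.
\]
The points $\alpha$ for which this holds with some $q\le\eta T_*$ have measure
\[
\lesssim\sum_{q\le\eta T_*}q^m\cdot q^{-m}T_*^{-1}\le\eta .
\]
Fix a small $\eta$. Since $T_*^{-1-1/m}=r$, at least half of $A'$ lies within $r/\eta$ of rational points with denominator at most $T_*$. For any fixed $C$, a maximal $Cr$-separated subset of these points has $\gtrsim r^{-m}$ elements. (Finer statistics of such denominators are given in~\cite{Mar}.)

\smallskip\noindent\textbf{Step 3: Cost of each torus.}
Fix $E\in\cE$. If $C$ is large, no $r$-ball meets two of the corresponding tori in $\Sigma_E$. On each torus, all orbits are closed with period $\lesssim T_*$. Those meeting a given ball therefore fill a fraction $\lesssim T_*r^m$ of the torus. Hence $h^E(r)\gtrsim r^{-2m}/T_*$. Since $2m=n-2$, Lemma~\ref{le:slice} and~\eqref{eq:basic} finish the proof.
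\end{proof}

\subsection{Generic Hamiltonians}

A closed orbit is \emph{elliptic} if its $2m$ transverse multipliers are distinct and lie on the unit circle. Let $\cU\subset C^\infty(\X)$ be the open set of Hamiltonians that satisfy Assumption~\ref{as:shell} and have an elliptic closed orbit with energy in $(a,b)$. A set is \emph{residual} if it contains a countable intersection of open dense sets.

\begin{theorem}[Generic Sample Complexity]\label{th:gen}
There is a residual subset of $\cU$ on which, for every $G$ satisfying Assumption~\ref{as:act},
\[
\lim_{\delta\to0}\frac{\log N(\delta,\infty)}{\log(1/\delta)}
=\limsup_{\delta\to0}\frac{\log\Nae(\delta)}{\log(1/\delta)}=n-1 .
\]
Moreover, for each $\eta>0$, there is an open dense subset of $\cU$ on which, for every $G$,
\[
N(\delta,\infty)\gtrsim\delta^{-(n-1-\eta)},\qquad\Nae(\delta)\gtrsim\delta^{-n/2}.
\]
\end{theorem}

All perturbations will be made on return maps, by the following standard device. Near a regular point there are symplectic coordinates $(t,E,z)\in\R^2\times\R^{2m}$ with $H=E$ and $\dot t=1$~\cite{MO}. The first return to the section $\{t=0\}$ is a family of symplectic maps $z\mapsto f_E(z)$.

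Let $g_E$ be symplectic maps close to the identity, and equal to it outside a fixed box in $(E,z)$. By generating functions, $g_E$ is produced by a small time-dependent Hamiltonian $K(t,E,z)$, supported in a fixed short interval of positive $t$. Define $H'$ implicitly by
\[
H'=E+K(t,H',z).
\]
On the level $H'=e$, the variable $z$ as a function of $t$ follows $K(\cdot,e,\cdot)$. So the new return map is $f_e\circ g_e$. Also, $H'-H$ is $C^k$-small when $g-\mathrm{id}$ is $C^{k+2}$-small. We call this operation \emph{composing with} $g$.

\begin{lemma}[Periodic Spots]\label{le:spot}
For a dense set of $H\in\cU$, there is a section in $S_0$ whose first return map is the identity on an open set of pairs $(E,z)$.
\end{lemma}

\begin{proof}
Fix $k$, and start from an elliptic orbit of energy $E_0$. We make finitely many perturbations of the return map, each arbitrarily $C^k$-small. Each is cut off in $E$, and its stated effect holds for all $E$ near $E_0$.

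\smallskip\noindent\textbf{Step 1: An integrable return map.}
The elliptic fixed point persists in $E$; place it at $z=0$. Composing with a small local rotation makes its multipliers nonresonant at $E_0$. The Birkhoff normal form~\cite{MO} then gives symplectic coordinates, depending smoothly on $E$, in which $f_E=f_E^0+O(|z|^{k+1})$. Here, in symplectic polar coordinates with $\theta\in\T^m$,
\[
f_E^0(\theta,I)=(\theta+\nabla\Phi_E(I),\,I).
\]
The map $f_E^{-1}f_E^0$ has a generating function of order $|z|^{k+2}$. Cut this function off at radius $\rho$. The resulting map is $O(\rho)$-close to the identity in $C^k$, and composing with it gives $f_E=f_E^0$ near $z=0$.

\smallskip\noindent\textbf{Step 2: A linear shear.}
Choose $I_*$ in this region, with positive entries. Add to $\Phi_E$ a small function of $I$ supported near $I_*$, so that $\nabla\Phi_{E_0}(I_*)=p/q$ is rational and the Hessian there is invertible. Take $q$ minimal.

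The first return to a small neighborhood of $(\theta,I)=(0,I_*)$ is $f_E^q$. It has the same form as $f_E^0$, with $\Phi_E$ replaced by $q\Phi_E-p\cdot I$. This function has a nondegenerate critical point near $I_*$. By the Morse lemma with parameters, it equals a constant plus $\frac12\sum_j\sigma_jP_j^2$ in coordinates $P=P_E(I)$, with $\sigma_j=\pm1$. Put $Q=(DP_E)^{-\top}\theta$. The coordinates $(Q,P)$ are symplectic, and the return map becomes
\[
(Q_j,P_j)\mapsto(Q_j+\sigma_jP_j,\,P_j).
\]

\smallskip\noindent\textbf{Step 3: A rational rotation.}
Compose with a map that equals $P_j\mapsto P_j-\varepsilon\sigma_jQ_j$ near the origin, where $\varepsilon=2-2\cos(2\pi/\ell)$ and $\ell$ is a large integer. Near the origin, the return map is now linear with trace $2-\varepsilon$ in each coordinate plane. Every nearby nonzero point therefore has least period $\ell$. The first return to a small neighborhood of such a point is the identity.
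\end{proof}

The next lemma is a simple instance of the universality phenomenon of~\cite{Tur,GT}.

\begin{lemma}[H\'enon-Like Iterates]\label{le:henon}
Let $V:\R\to\R$ be smooth, let $\varepsilon>0$, and let $D\subset\R^2$ be a disc. There are area-preserving diffeomorphisms $g$, supported in $D$ and arbitrarily $C^\infty$-close to the identity, with the following property. For some $\ell$ and in some chart, $g^\ell$ is $\varepsilon$-close in $C^1$ on $[-1,1]^2$ to
\[
(x,y)\mapsto(y,\,V(y)-x).
\]
The images of this square under $g,\dots,g^{\ell-1}$ are disjoint from it.
\end{lemma}

\begin{proof}
Choose a smooth function $K$, supported in $D$, which equals $(\xi_1^2-\xi_2^2)/2$ near a saddle and has a homoclinic loop bordered by closed orbits $\{K=e\}$, $e>0$. Their period is $P(e)=-\log e+B(e)$, with $B$ smooth up to $e=0$. Take flow-box coordinates $(t,e)$ at a regular point of the loop, and let $\Psi$ be the time-$\alpha$ map of $K$.

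We choose $\alpha$ small, then $\beta\ll\alpha$, and then $\ell$ large. Define $e_\ell$ by $P(e_\ell)=\ell\alpha$, so that $e_\ell\to0$. Rescale by
\[
t=\beta y,\qquad e=e_\ell(1+\beta p).
\]
Since $\Psi^\ell(t,e)=(t+P(e_\ell)-P(e),\,e)$, we have
\[
\Psi^\ell(y,p)=(y+p+O(\beta+e_\ell),\,p)
\]
in $C^1$ on bounded sets.

Take a compactly supported $W$ with $W'(y)=V(y)-2y$ on $[-1,1]$, and a fixed cutoff $\chi$ equal to $1$ near $0$. Let $\Xi$ be the time-one map of $-e_\ell\beta^2W(t/\beta)\chi(e)$. On bounded sets, it acts by $p\mapsto p+W'(y)$. For fixed $\beta$, it tends to the identity in $C^\infty$ as $\ell\to\infty$. Thus $g=\Psi\circ\Xi$ is as close to the identity as we wish.

For $0<i<\ell$, the $i$th iterate of a point with bounded $(y,p)$ lies at time $i\alpha+O(\beta)$ on an orbit of period $\ell\alpha+O(\beta)$. It therefore avoids the region $|t|\lesssim\beta$, which contains the starting set and the support of $\Xi$. So $g^\ell=\Psi^\ell\circ\Xi$ on such points. In the coordinates $x=y-p$ and $y$, this map is $(y,\,2y+W'(y)-x)+O(\beta+e_\ell)$, as required.
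\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Fix a Hamiltonian $H_0$ given by Lemma~\ref{le:spot}. Its return map is the identity near $\cE\times\Omega$, where $\cE\subset(a,b)$ is a compact interval and $\Omega\subset\R^{2m}$ is a closed ball. We construct open sets of Hamiltonians arbitrarily close to $H_0$.

\smallskip\noindent\textbf{Step 1: A horseshoe with many branches.}
Fix $k\ge2$. Put $\Lambda=10k$ and $c_i=i/k-1/2$ for $1\le i\le k$. The intervals $|y-c_i|\le4/\Lambda$ lie in $[-0.9,0.9]$ and are $2/\Lambda$ apart. Choose $V$ with $V(y)=\Lambda(y-c_i)$ on the $i$th interval.

Take $g$ from Lemma~\ref{le:henon}, with $D^m$ in the interior of $\Omega$. Sum the Hamiltonians generating $g$ over the $m$ coordinate planes, and cut off outside $D^m$. Composing with the resulting map makes the return map equal to $g\times\dots\times g$ on $D^m$ for $E\in\cE$.

For every $H$ in a neighborhood of this new Hamiltonian and every $E\in\cE$, the $\ell$th return on the cube $[-1,1]^{2m}$ has the form
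\[
F(x,y)=(y,\,V(y)-x)+(e_1,e_2)(x,y).
\]
Here $x,y\in\R^m$, $V$ acts on each coordinate, and $(e_1,e_2)$ and its derivative are bounded by $1/(4\Lambda)$ in the maximum norm. The intermediate returns of the cube stay at positive distance from it.

For a letter $w\in\{1,\dots,k\}^m$, put $c_w=(c_{w_1},\dots,c_{w_m})$. Its \emph{box} is $\{|x|\le1,\ |y-c_w|\le4/\Lambda\}$.

\smallskip\noindent\textbf{Step 2: Every cyclic word is realized.}
Given a cyclic word $(w(i))$, consider cyclic sequences $z_i=(x_i,y_i)$ with $z_i$ in the box of $w(i)$. Map such a sequence to
\begin{align*}
\tilde x_i&=y_{i-1}+e_1(z_{i-1}),\\
\tilde y_i&=c_{w(i)}+\bigl(y_{i+1}+x_i-e_2(z_i)\bigr)/\Lambda .
\end{align*}
This continuous map sends the product of the boxes into itself. By Brouwer's theorem it has a fixed point, which is a periodic orbit of $F$ with the given itinerary.

\smallskip\noindent\textbf{Step 3: Different words give separated orbits.}
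Let $(z_i)$ and $(z_i')$ be two such orbits, with $|z_i-z_i'|<1/\Lambda$. Then $z_i$ and $z_i'$ lie in the same box. So do their predecessors, because $|y_{i-1}-y_{i-1}'|<3/(2\Lambda)$.

On a box, the affine part of $F$ and its inverse have Lipschitz constant $\Lambda+1$. Allowing for the error term, $F$ changes distances within a box by a factor between $1/(2\Lambda)$ and $2\Lambda$. Hence
\[
|z_{i\pm1}-z_{i\pm1}'|\le2\Lambda\,|z_i-z_i'| .
\]
By induction, if $|z_0-z_0'|<(2\Lambda)^{-j-1}$, the itineraries agree for $|i|\le j$. Consequently, words of length $2j+1$ that are not cyclic shifts of each other give orbits at least $(2\Lambda)^{-j-1}$ apart. There are at least $k^{m(2j+1)}/(2j+1)$ such orbits.

Suppose an $r$-ball meets two of the corresponding closed orbits of the flow. Follow the first, for a bounded time, to its next visit to the cube. The second crosses the section within $Cr$ of that point. For small $r$, this crossing cannot be an intermediate return. Thus $(2\Lambda)^{-j-1}\le Cr$.

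Take the largest $j$ for which this inequality fails. Then each ball meets at most one of the orbits, and
\[
h^E(r)\gtrsim\frac{r^{-(n-2)\vartheta_k}}{\log(1/r)},\qquad\vartheta_k=\frac{\log k}{\log(20k)} .
\]
Since $\vartheta_k\to1$, Lemmas~\ref{le:slice} and~\ref{le:spot} show that, for each $\eta>0$,
\begin{equation}\label{eq:all}
h(r,\infty)\gtrsim r^{-(n-1-\eta)}
\end{equation}
on an open dense subset of $\cU$.

\smallskip\noindent\textbf{Step 4: Obstructions of positive measure.}
Return to $H_0$, and fix a small $r_0$. The closed orbits through $\cE\times\Omega$ form a smooth circle bundle, whose projection to $\Omega$ is Lipschitz. We can therefore choose $\gtrsim r_0^{-2m}$ balls $\Omega_i\subset\Omega$ such that the tubes of orbits through $\cE\times\Omega_i$ are more than $3r_0$ apart. The implied constant depends only on $H_0$.

Compose with a map that, near the center of each $\Omega_i$, is the time-one map of $\varepsilon\sum_jI_j^2$ in polar coordinates about that center. The KAM theorem~\cite{Pos,Sha} states that every exact symplectic map sufficiently $C^\infty$-close to this twist, on an annulus, has invariant tori $\Theta(\T^m\times\{I\})$, $I\in\mathcal C$. Here $\Theta$ is a smooth embedding into the annulus, and $\mathcal C$ is a compact set of positive measure. Our return maps are exact because they are defined on balls.

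Thus there is an open set of Hamiltonians, arbitrarily close to $H_0$, for which every $\Omega_i$ contains such a family of tori at every $E\in\cE$. If the perturbations are small enough, the invariant sets swept out by different families are more than $2r_0$ apart. Each has positive measure in $\Sigma_E$, so $\hae^E(r_0)\gtrsim r_0^{-2m}$. Lemma~\ref{le:slice} gives
\begin{equation}\label{eq:ae}
\hae(r_0)\ge c\,r_0^{-(n-1)},
\end{equation}
with $c>0$ depending only on $H_0$.

Now fix one of these Hamiltonians, an energy in $\cE$, and one family of tori, and let $r\to0$. The tori whose orbits meet a given $r$-ball have labels $I$ in a set of diameter $O(r)$. Hence $\hae^E(r)\gtrsim r^{-m}$, and Lemma~\ref{le:slice} gives $\hae(r)\gtrsim r^{-n/2}$. By Lemma~\ref{le:spot}, this holds on an open dense set.

\smallskip\noindent\textbf{Conclusion.}
Given $j$, choose $r_0<1/j$ in~\eqref{eq:ae} so small that $c\ge r_0^{1/j}$. It follows that, on an open dense subset of $\cU$, there is some $r<1/j$ with $\hae(r)\ge r^{-(n-1-1/j)}$. Intersect these sets over $j$, together with the sets where~\eqref{eq:all} holds for $\eta=1/j$. Proposition~\ref{pr:red} now gives all the lower bounds. The upper bounds follow from $\Nae(\delta)\le N(\delta,\infty)$, Proposition~\ref{pr:red} and~\eqref{eq:basic}.
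\end{proof}

The required elliptic orbit is generically present in the strongly convex setting of~\cite{OLM}.

\begin{corollary}[Strongly Convex Hamiltonians]\label{co:convex}
Let $\X\subset\R^n$ be convex, with the standard symplectic structure. Among smooth strongly convex Hamiltonians with an interior minimum, there is a residual set with the following property. For some $\varepsilon_H>0$, the conclusions of Theorem~\ref{th:gen} hold for every regular shell with $\min H<a<\min H+\varepsilon_H$.
\end{corollary}

\begin{proof}
For each rational pair $a'<b'$, discard the meager exceptional set of Theorem~\ref{th:gen}. Also discard the meager set of Hamiltonians whose frequencies $\omega_0,\dots,\omega_m$ at the minimum are rationally dependent.

For the remaining $H$, Lyapunov's center theorem~\cite{MO} gives a closed orbit at each energy slightly above $\min H$. Its transverse multipliers tend to the distinct numbers $e^{\pm2\pi i\omega_j/\omega_0}$, $1\le j\le m$. Simple multipliers of a symplectic map cannot leave the unit circle, so these orbits are elliptic. The given shell therefore contains a subshell with rational endpoints to which Theorem~\ref{th:gen} applies. Hitting numbers increase with the shell, and~\eqref{eq:basic} gives the upper bound.
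\end{proof}

\begin{remark}[Scope]
The lower bounds apply to any feedback that stays idle until the state enters one of $N$ balls of radius $O(\delta)$, whatever it does afterwards. They do not cover certificates sharper than~\eqref{eq:cert} that allow larger balls, or a nonzero default input. They are consistent with~\cite[Theorem 3]{OLM}, which assumes ergodicity, concerns almost every state, and gives a bound that is exponential in $1/\delta$ in the present regime.
\end{remark}

\section{Examples}\label{sec:ex}

We evaluate the bounds analytically for three systems with $n=4$. Each is fully actuated, so $\zeta$ vanishes only at zero velocity. Assumption~\ref{as:act} then holds on every regular shell. Covering the shell with certified balls takes order $\delta^{-4}$ snippets, and bounded waits reduce this to $\delta^{-3}$.

\subsubsection{Particle on a Hyperbolic Surface}
Free motion on a compact surface of negative curvature is Anosov at every positive energy. Theorem~\ref{th:anosov} gives $N(\delta,\infty)\asymp\delta^{-3}/\log(1/\delta)$, although $O(1/\delta)$ balls meet almost every orbit.

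\subsubsection{Two Free Rotors}
The Hamiltonian $H=\|p\|^2/2$ on $\T^2\times\R^2$ is nondegenerate integrable at positive energies. Theorem~\ref{th:int} gives $N(\delta,\infty)\asymp\delta^{-5/2}$. Waits of length $\delta^{-1/2}$ already achieve this order.

\subsubsection{Two Masses with Springs}
Take linear springs with an irrational frequency ratio. Each orbit is dense in the torus determined by its two modal amplitudes. It suffices to cover the two-dimensional set of states at rest in the shell. It is also necessary to meet every pair of amplitudes. Hence $N(\delta,\infty)\asymp\delta^{-2}$.

This favorable rate is unstable. The normal modes are elliptic, so $H\in\cU$. By Theorem~\ref{th:gen}, generic smooth perturbations of $H$, however small, require $\delta^{-3+o(1)}$ snippets.

\section{Conclusions and Future Work}\label{sec:end}

We determined the exchange rate between data and waiting time for certified chain policies. For Anosov and nondegenerate integrable systems, the two are inversely proportional up to an explicit saturation time. For generic Hamiltonians with an elliptic closed orbit, unlimited waiting leaves the exponent at $n-1$, the value already obtained with bounded waits.

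Two questions remain. For success from almost every state, we found the generic upper exponent, but we only placed the lower exponent between $n/2$ and $n-1$. Also, our perturbations range over all smooth Hamiltonians, and we do not know whether Theorem~\ref{th:gen} holds when only the potential of a mechanical system may vary.

\begin{thebibliography}{99}
\bibitem{SM} R. Siegelmann and E. Mallada, ``Data-driven practical stabilization of nonlinear systems via chain policies: Sample complexity and incremental learning,'' arXiv:2510.03982, 2025.
\bibitem{LTSM} J. Liu, I. Tabbara, H. Sibai, and E. Mallada, ``On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity,'' arXiv:2607.18606, 2026.
\bibitem{OLM} Z. Ouyang, J. Liu, and E. Mallada, ``Symplectic inductive bias for data-driven target reachability in Hamiltonian systems,'' arXiv:2604.17213, 2026.
\bibitem{MM} L. Markus and K. R. Meyer, ``Generic Hamiltonian dynamical systems are neither integrable nor ergodic,'' \emph{Mem. Amer. Math. Soc.}, no. 144, 1974.
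\bibitem{Myk} J. Mykkeltveit, ``A proof of Golomb's conjecture for the de Bruijn graph,'' \emph{J. Combin. Theory Ser. B}, vol. 13, 1972.
\bibitem{HS} K. G. Hare and N. Sidorov, ``Open maps: Small and large holes with unusual properties,'' arXiv:1710.06491, 2017.
\bibitem{SWA} S. Schleimer, D. S. Wilkerson, and A. Aiken, ``Winnowing: Local algorithms for document fingerprinting,'' in \emph{Proc. ACM SIGMOD}, 2003.
\bibitem{ZKM} H. Zheng, C. Kingsford, and G. Mar\c{c}ais, ``Improved design and analysis of practical minimizers,'' \emph{Bioinformatics}, vol. 36, 2020.
\bibitem{Tur} D. Turaev, ``Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps,'' \emph{Nonlinearity}, vol. 16, 2003.
\bibitem{GT} V. Gelfreich and D. Turaev, ``Universal dynamics in a neighborhood of a generic elliptic periodic point,'' \emph{Regul. Chaotic Dyn.}, vol. 15, 2010.
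\bibitem{Gor} A. Gorodetski, ``On stochastic sea of the standard map,'' \emph{Comm. Math. Phys.}, vol. 309, 2012.
\bibitem{NP} M. Nassiri and E. R. Pujals, ``Robust transitivity in Hamiltonian dynamics,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 45, 2012.
\bibitem{JQ} V. Jurdjevic and J. P. Quinn, ``Controllability and stability,'' \emph{J. Differential Equations}, vol. 28, 1978.
\bibitem{Bow} R. Bowen, ``Periodic orbits for hyperbolic flows,'' \emph{Amer. J. Math.}, vol. 94, 1972.
\bibitem{BR} R. Bowen and D. Ruelle, ``The ergodic theory of Axiom A flows,'' \emph{Invent. Math.}, vol. 29, 1975.
\bibitem{FH} T. Fisher and B. Hasselblatt, \emph{Hyperbolic Flows}. European Mathematical Society, 2019.
\bibitem{Mar} J. Marklof, ``Smallest denominators,'' arXiv:2310.11251, 2023.
\bibitem{MO} K. R. Meyer and D. C. Offin, \emph{Introduction to Hamiltonian Dynamical Systems and the N-Body Problem}, 3rd ed. Springer, 2017.
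\bibitem{Pos} J. P\"oschel, ``Integrability of Hamiltonian systems on Cantor sets,'' \emph{Comm. Pure Appl. Math.}, vol. 35, 1982.
\bibitem{Sha} Z. Shang, ``A note on the KAM theorem for symplectic mappings,'' \emph{J. Dynam. Differential Equations}, vol. 12, 2000.
\end{thebibliography}

\end{document}
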